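# Lower Bounds on Congestion for Online Service Chain Routing With Hop-Count Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gao and Rouskas route service chains online with $O(\log m)$-competitive congestion on a network of $m$ edges. They also shorten the routes, but give no guarantee on hop count. We determine how strong a guarantee can be added. Suppose that the vector of hop counts must be within a factor $\alpha$ of that of every routing that meets a given congestion target, where $2\le\alpha\le m^{1/5}$. If this must hold in all $\ell_p$ norms at once, every online algorithm can be forced to exceed the target by a factor $\Omega(\log^{3/2}m/\sqrt{\log\alpha})$. For all symmetric norms, the factor is $\Omega(\log^2 m/\log\alpha)$. In particular, every $O(\log m)$-competitive algorithm loses a factor $m^{\Omega(1)}$ in some $\ell_p$ norm. These bounds hold for randomized algorithms, on trees, with one function per chain. We match both with deterministic algorithms, assuming that the target is known, that no single request can exceed it, and that the number and length of the chains are polynomial in $m$. Under the same assumptions, the average and the maximum hop count can both be kept within a factor 2 at congestion $O(\log m)$. The algorithm for all $\ell_p$ norms uses offline optima and is not claimed to be efficient.**

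***Index Terms*—Network function virtualization, service chain routing, online algorithm, lower bound, hop count, simultaneous approximation.**

## I. Introduction

Under network function virtualization (NFV), a function such as a firewall or a transcoder may run at many sites, and the operator chooses the sites that each flow will visit. This choice affects two measures of performance. Spreading flows over distant sites lowers congestion, while keeping them close to their endpoints lowers delay. When requests arrive online, the operator must balance the two before the later demand is known.

Gao and Rouskas [1] address this problem with a shortest path tour computation under exponential edge lengths. They prove an $O(\log m)$ competitive ratio for congestion, provided that no single request is large. They also add a constant to each edge length to favor short routes, and their simulations report the resulting average and maximum hop counts. Their analysis shows that the added constant does not harm the congestion bound. It leaves open what can be guaranteed about the hop counts themselves.

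In this work, we answer that question. We compare the hop counts of an online algorithm with those of the offline routings that meet a given congestion target. The average and the maximum correspond to the $\ell_1$ and $\ell_\infty$ norms, and we show that both can be guaranteed at congestion $O(\log m)$. One might expect the norms between them to follow at no further cost. Our main result is that they do not. Each additional norm can cost a further $\Omega(\log m)$ in congestion, and for a constant hop ratio this continues up to about $\sqrt{\log m}$ norms. Thus the optimal ratio rises from $\Theta(\log m)$ to $\Theta(\log^{3/2}m)$. For all symmetric norms it rises to $\Theta(\log^2m)$.

**TABLE I. Optimal congestion ratio when the hop ratio is $\alpha$, for $2\le\alpha\le m^{1/5}$**

| Norms covered by the hop guarantee | Congestion ratio | Lower bound | Upper bound |
|---|---|---|---|
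| Worst choice of $q$ of the $\ell_p$ norms, where $\lceil12\alpha\rceil^{4q^2}\le m$ | $\Theta(q\log m)$ | Theorem 2 | Theorem 7 |
| All $\ell_p$ norms | $\Theta(\log^{3/2}m/\sqrt{\log\alpha})$ | Theorem 2 | Theorem 11 |
| All symmetric norms | $\Theta(\log^2m/\log\alpha)$ | Theorem 2 | Theorem 7 |

The upper bounds in Table I assume a known target, small requests, and polynomially many chains of polynomial length.

It follows that no modification of the algorithm of [1] can keep its $O(\log m)$ ratio and avoid a polynomial loss in some $\ell_p$ norm (Corollary 3). This loss is due to online arrival. Offline, for chains of polynomial length, congestion $O(\log m)$ suffices for a factor 2 in every symmetric norm.

Section II discusses earlier work, and Section III gives the model. Section IV proves the lower bounds, and Section V presents the matching algorithms. Section VI lists the remaining questions.

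## II. Related Work

For congestion alone, Aspnes *et al.* [2] gave an $O(\log m)$-competitive routing algorithm based on exponential lengths and doubling. Azar, Naor, and Rom [3] proved a logarithmic lower bound for online assignment by repeatedly shrinking the set of eligible servers. We use both techniques. For service chains, the works in [4], [5] study online admission control, where the objective is the benefit of the accepted requests.

Several studies consider richer objectives. Ghaffari, Haeupler, and Zuzic [6] construct oblivious routings for one given hop bound, with polylogarithmic losses in both congestion and path length. The works in [7], [8] minimize norms of resource loads online, and [8] also treats a prescribed convex assignment cost. Goel, Meyerson, and Plotkin [9] combine throughput and fairness guarantees in online bandwidth allocation. Our norms are instead taken over the path lengths of the requests, and each norm is compared with its own offline optimum.

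Apart from [1], the closest work is on offline simultaneous approximation. Kumar and Kleinberg [10] and Goel and Meyerson [11] approximate all symmetric norms of client distances by opening $O(\log n)$ times as many facilities. Golovin *et al.* [12] consider all $\ell_p$ norms. Gupta, Moondra, and Singh [13], [14] study how many solutions are needed so that every norm is well served by one of them. Two ideas used below come from this line of work: merging solutions for selected norms, and building instances in which different norms single out different groups of clients. Our algorithm for all $\ell_p$ norms also draws on the classical fact that a convex function with bounded slope can be approximated within $\varepsilon$ by $O(\varepsilon^{-1/2})$ chords; see [15].

Our contribution is to show that the cost of serving many norms multiplies with the cost of online arrival, and that the product is exactly right. To our knowledge, the best previous lower bound for online routing with hop guarantees was the $\Omega(\log m)$ bound that holds without them.

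## III. Network Model and Problem Formulation

### A. Network Model

We use the model of [1]. The network is a connected undirected graph on $n$ nodes. Each network function is hosted on a fixed, known set of nodes. Links have traffic capacities and hosting nodes have processing capacities. As in [1], each hosting node is represented by an artificial edge. We write $m$ for the total number of edges, physical and artificial.

### B. Service Chain Request

Request $i$ specifies a source, a destination, a sequence of at most $K$ functions, and its traffic and processing demands. A *valid walk* visits a host of each function in order. The portions between consecutive stops are its *segments*. Requests are permanent, and each must be assigned one valid walk, irrevocably, on arrival.

Let $u_i(w,e)$ be the fraction of the capacity of edge $e$ that request $i$ consumes on walk $w$. The *congestion* of a routing $(w_i)$ is $\max_e\sum_iu_i(w_i,e)$.

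The *hop count* $h(w)$ is the number of physical links of $w$, counted with multiplicity, and we assume that it is at least 1. Shortcutting a segment increases neither load nor hop count, so we only consider walks whose segments are simple paths. Hence $h(w)\le H:=(K+1)n$.

The algorithm knows $K$ and an upper bound $N$ on the number of requests. We put $M=mNH$. When $N$ and $K$ are polynomial in $m$, we have $\log M=\Theta(\log m)$.

### C. Problem Formulation

The algorithm is given a congestion target, which we scale to 1. A routing is *feasible* if its congestion is at most 1. An input sequence is *admissible* if it has a feasible routing and

$$u_i(w,e)\le1\qquad\text{for all } i,w,e. \tag{1}$$

Condition (1) is the small-request assumption of [1], stated relative to the target.

For a routing $X$, let $h(X)$ be its vector of hop counts. We write simply $h$ for the vector of the online algorithm. Besides the $\ell_p$ norms, $1\le p\le\infty$, we consider the norms $\mathrm{Top}_k$, which sum the $k$ largest entries. A *symmetric norm* is a monotone norm that is invariant under permutations of the entries.

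An algorithm is *$(\alpha,\beta)$-competitive* for a family of norms if the following hold on every admissible sequence:

1. Its congestion is at most $\beta$.
2. For every norm $\nu$ in the family and every feasible routing $X$, we have $\nu(h)\le\alpha\,\nu(h(X))$.

For a randomized algorithm, each inequality need only hold in expectation, for each fixed sequence.

Some advance knowledge of the target is necessary. Join two nodes by a link of capacity 1 and by a path of $m-2$ links of integer capacity $C$, and add a pendant link of capacity 1. Present $C+1$ requests of size $1/(C+1)$ between the two nodes. The optimal congestion is $1/(C+1)$. If $C\ge2\beta$, an algorithm that always stays within a factor $\beta$ of the optimum must send at least half of them along the path. Now present a unit request across the pendant link. The optimal congestion becomes 1, and it can be attained with one hop per request. The algorithm has therefore lost a factor $\Omega(m)$ in average hop count.

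## IV. Lower Bounds

We construct $P$ groups of requests and $P$ norms so that each norm is dominated by one group. For any single norm, an offline routing can give the nearby servers to that group and send the others far away. An algorithm that is good in every norm must keep much of every group nearby. We then run the shrinking argument of [3] against all groups at once, so that their loads accumulate on the same server.

### A. Definitions

*Parameter Systems:* Let $\alpha\ge2$ and $A=\lceil12\alpha\rceil$, and let $P,Q$ be positive integers. For $j=1,\dots,P$, the *$\ell_p$ system* consists of the multiplicities, distances, and norms

$$n_j=A^{2Pj},\qquad T_j=A^{P^2-j^2+1},\qquad \nu_j=\ell_{P/j}. \tag{2}$$

The *top-$k$ system* consists of

$$n_j=A^{2(P-j)},\qquad T_j=A^j,\qquad \nu_j=\mathrm{Top}_{Qn_j}. \tag{3}$$

We say that the first system *fits* if $A^{4P^2}\le m$, and that the second fits if $A^{4P}\le m$. In a system that fits,

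$$A\le T_j\le m^{1/4},\qquad \sum_jn_j\le2\sqrt m. \tag{4}$$

*Batches:* For an integer $s\ge0$, *batch* $(j,s)$ is a set of $Qn_j$ requests. Each is served either *near*, using 2 hops, or *far*, using $2A^sT_j$ hops. Let $Z_{j,s}$ be the $\nu_j$ norm of the vector with $Qn_j$ entries equal to $2A^sT_j$.

*Lemma 1:* The following hold in both systems.

(a) If a fraction $\varphi$ of batch $(j,s)$ is served far, the hop vector has $\nu_j$ norm at least $\varphi Z_{j,s}$.

(b) Suppose that the requests consist of batch $(j,s)$, other distinct batches $(j',s')$ with $s'\le s$, and at most one further request of 2 hops. If batch $(j,s)$ is served near and the other batches far, the hop vector has $\nu_j$ norm at most $6Z_{j,s}/A$.

*Proof:* See Appendix A. □

Suppose that the routing in (b) is feasible. An algorithm with hop ratio $\alpha$ for $\nu_j$ must then satisfy

$$\mathbb E[\varphi]\le6\alpha/A\le1/2. \tag{5}$$

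### B. Main Construction

*Theorem 2:* Let $m$ be sufficiently large, and take either system, with $\alpha\ge2$ and $P$ such that it fits. For a suitable $Q$, every randomized algorithm that is $(\alpha,\beta)$-competitive for $\nu_1,\dots,\nu_P$ has

$$\beta\ge\frac{P\log_2m}{20}. \tag{6}$$

Consequently, for $2\le\alpha\le m^{1/5}$,

$$\beta=\Omega\!\left(\frac{\log^{3/2}m}{\sqrt{\log\alpha}}\right)\ \text{for all $\ell_p$ norms},\qquad \beta=\Omega\!\left(\frac{\log^2m}{\log\alpha}\right)\ \text{for all top-$k$ norms}.$$

These bounds hold on a tree with at most $m$ requests. Each request has one function and unit traffic, and the optimal congestion is exactly 1.

*Proof:* Let $R=\lfloor\frac14\log_2m\rfloor$ and $Q=R2^R$.

*Network.* A hub $o$ is adjacent to $2^R$ leaves, called *servers*, each with processing capacity 1. A path $o=z_0,z_1,z_2,\dots$ also leaves the hub. Each node $z_{T_j}$ has processing capacity $m$, and every link has capacity $2m$. We choose the length of the path so that there are $m$ edges in total. By (4), this is possible for large $m$.

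Order the servers and halve them recursively into dyadic blocks. For each $j$ and each block $S$, a function $F_{j,S}$ is hosted on $S\cup\{z_{T_j}\}$. For each server $v$, a function $F_v$ is hosted on $v$ alone.

*Requests.* Every request sends unit traffic from $o$ through one function and back to $o$. Let $S_0$ be the set of all servers, and let $S_r$ be one of the two halves of $S_{r-1}$, chosen uniformly at random. Write $S_R=\{v^*\}$.

In round $r=1,\dots,R$, for each $j$, we present $2^Rn_j$ requests for $F_{j,S_{r-1}}$, each with processing demand $2^{-r}/n_j$. Finally, we present one request for $F_{v^*}$ with processing demand 1.

Over all rounds, the requests with index $j$ form batch $(j,0)$. By (4), there are at most $2Q\sqrt m+1\le m$ requests in total. Hence only servers can be overloaded, and (1) holds.

*Offline routings.* Fix $j$. Spread the round-$r$ requests of batch $(j,0)$ evenly over the $2^{R-r}$ servers of $S_{r-1}\setminus S_r$. Each of these servers receives $2^rn_j$ requests, for a load of exactly 1. These sets of servers are disjoint for different rounds and avoid $v^*$. Serve all other batches far, and serve the last request at $v^*$.

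This routing is feasible. The last request alone causes congestion 1, so the routing has optimal congestion. It is also the routing of Lemma 1(b). Thus, if $\varphi_j$ is the fraction of batch $(j,0)$ that the algorithm serves far, (5) gives $\mathbb E[\varphi_j]\le1/2$.

*Online congestion.* Condition on $S_0,\dots,S_{r-1}$ and on the random choices of the algorithm. Its decisions in round $r$ are then fixed, while $v^*$ is uniform on $S_{r-1}$. A round-$r$ request with index $j$ that is served near therefore adds

$$\frac{2^{-r}/n_j}{2^{R-r+1}}=\frac1{2^{R+1}n_j}$$

to the expected load of $v^*$. This amount does not depend on $r$. Summing over all requests gives

$$\beta\ge\sum_{j=1}^P\frac{(1-\mathbb E[\varphi_j])\,Qn_j}{2^{R+1}n_j}\ge\frac{PR}4 .$$

Since $R\ge\frac15\log_2m$ for large $m$, we obtain (6).

For the two consequences, take $P=\lfloor\sqrt{\ln m/(4\ln A)}\rfloor$ and $P=\lfloor\ln m/(4\ln A)\rfloor$, respectively. Both are at least 1 when $\alpha\le m^{1/5}$ and $m$ is large. □

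The proof uses only sequences whose optimal congestion equals the target. It therefore also applies to algorithms that are competitive for congestion in the sense of [1].

*Corollary 3:* Fix $c>0$ and an integer $P>20c$, and let $m$ be sufficiently large. Consider any randomized algorithm that is $(c\log_2m)$-competitive for congestion under the small-request assumption. There are an input, a routing $X$ of optimal congestion, and an exponent $p\in\{P/j:1\le j\le P\}$ such that

$$\mathbb E\|h\|_p>\tfrac1{13}\,m^{1/(4P^2)}\,\|h(X)\|_p .$$

*Proof:* With $\alpha=m^{1/(4P^2)}/13$, the $\ell_p$ system fits. If the conclusion failed, the proof of Theorem 2 would give expected congestion at least $P\log_2m/20>c\log_2m$. □

### C. A Single Bottleneck

For constant $\alpha$, the same orders of growth arise with only one server. In this construction the target alone is trivial to meet, since every request can be served far.

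*Theorem 4:* Let $2\le\alpha\le m^{1/5}$. Even on trees in which only one node can be overloaded, a randomized $(\alpha,\beta)$-competitive algorithm has $\beta=\Omega((\log m/\log\alpha)^{3/2})$ for all $\ell_p$ norms, and $\beta=\Omega((\log m/\log\alpha)^2)$ for all top-$k$ norms.

*Proof:* Choose $P$ as at the end of the proof of Theorem 2. Put $Q=1$ and $R=\lfloor\ln m/(4\ln A)\rfloor$. Use the same form of network with one server.

For $s=1,\dots,R$ in turn, present batches $(1,s),\dots,(P,s)$. A request of batch $(j,s)$ has processing demand $1/n_j$. Its function is hosted on the server and on the path node at distance $A^sT_j\le\sqrt m$, which has capacity $m$. There are at most $2R\sqrt m\le m$ requests.

Consider the prefix that ends with batch $(P,s)$. For each $j$, serving only batch $(j,s)$ near is feasible on this prefix. By (5), the algorithm serves at least half of that batch near in expectation. Each of the $PR$ batches has total demand 1, so $\beta\ge PR/2$. □

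## V. Online Routing Algorithms

We now show that Theorem 2 cannot be improved by more than a constant factor when $\log M=O(\log m)$. All algorithms in this section are deterministic, and all inputs are admissible.

### A. Definitions

*Router:* A *router* is a subroutine that proposes walks, using exponential prices as in [1], [2]. It keeps a price $y_e$ for each edge, initially 1. Its *potential* is $\Phi=\sum_ey_e$.

*Epoch:* A router works in *epochs* and keeps its prices from one epoch to the next. An epoch has a nonnegative nondecreasing cost function $\psi$, a budget $B>0$, and an accuracy $\eta\in(0,1]$. If the potential at the start of the epoch is $\Phi_0$, we set $\mu=\eta B/(4\Phi_0)$. For request $i$, the router proposes a valid walk $w$ that minimizes

$$\psi(h(w))+\mu\sum_ey_eu_i(w,e). \tag{7}$$

It then multiplies each $y_e$ by $1+u_i(w,e)/4$. The *cost* of a collection of walks is the sum of their values $\psi(h(w))$.

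*Lemma 5:* Suppose that the requests of an epoch have a routing $Y$ with congestion at most 2 and cost $\Psi_Y$.

(a) The proposals of the epoch have cost at most $\Psi_Y+\eta B$.

(b) If $\Psi_Y\le B$, the potential grows by a factor of at most $4/\eta$ during the epoch.

Moreover, at any time, all proposals made so far by a router have congestion at most $5\ln\Phi$.

*Proof:* Let $\Psi$ be the cost of the proposals, and let $\Phi_1$ be the final potential. Compare each proposal with the walk of $Y$ in (7), and sum over the epoch. Since prices only increase,

$$\Psi+4\mu(\Phi_1-\Phi_0)\le\Psi_Y+2\mu\Phi_1 .$$

Thus $\Psi+2\mu\Phi_1\le\Psi_Y+\eta B$, which gives (a). If $\Psi_Y\le B$, it also gives $\Phi_1\le B/\mu=4\Phi_0/\eta$. The last claim follows from (1) and the inequality $1+u/4\ge\exp(u/5)$ on $[0,1]$. □

*Merging:* When several routers make proposals for a request, we use the proposal with the fewest hops. Every router updates its prices whether or not its proposal is used. The resulting congestion is at most the sum of the congestions of the routers.

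### B. Prescribed Norms and Symmetric Norms

*Lemma 6:* Let $\psi$ be nondecreasing with values in $\{0\}\cup[1,\infty)$, and let $\rho\ge2$. Let $\Psi^*$ be the least cost of a feasible routing. One router achieves cost at most $\rho\Psi^*$ with congestion $O(\log m+\log_\rho(2+N\psi(H)))$.

*Proof:* Use $\eta=1/4$ and start with $B=1$. Whenever a proposal would raise the potential above $16\Phi_0$, withdraw it and start a new epoch with budget $\rho B$, beginning with the same request.

Apply Lemma 5(b) to the old epoch together with the withdrawn request. It shows that a restart occurs only if $\Psi^*>B$. Since $\Psi^*\le N\psi(H)$, there are at most $2+\log_\rho(2+N\psi(H))$ epochs. Each multiplies the potential by at most 16, which gives the congestion bound.

The last budget is at most $\max\{1,\rho\Psi^*\}$, and all budgets sum to at most twice the last. Apply Lemma 5(a) to each epoch, taking $Y$ to be the restriction of one optimal routing. The total cost is at most $\Psi^*+\frac12\max\{1,\rho\Psi^*\}$. If $\Psi^*=0$, the cost is below 1 and hence is zero. Otherwise it is at most $(1+\rho/2)\Psi^*\le\rho\Psi^*$. □

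*Theorem 7:* (a) For any $q$ prescribed $\ell_p$ norms, there is a $(2,O(q\log M))$-competitive algorithm.

(b) For $2\le\alpha\le M$, there is an $(\alpha,O(\log^2M/\log\alpha))$-competitive algorithm for all symmetric norms.

*Proof:* (a) Merge one router from Lemma 6 for each norm. For finite $p$, use $\psi(z)=z^p$ and $\rho=2^p$. For $p=\infty$, use $\psi(z)=z^{p'}$ with $p'=2\log_2(2N)$, and $\rho=2N$. In that case, for every feasible $X$,

$$\|h\|_\infty\le\|h\|_{p'}\le\sqrt2\,\|h(X)\|_{p'}\le2\|h(X)\|_\infty .$$

Each router has congestion $O(\log M)$.

(b) For $j=0,\dots,\lceil\log_\alpha H\rceil$, let $\tau_j=\lfloor\alpha^j\rfloor$. Run Lemma 6 with $\psi_j(z)=(z-\tau_j)^+$ and $\rho=2$, and merge these routers. The congestion bound follows.

Fix a feasible $X$, and let $k$ be at most the number of requests. Let $\tau$ be the $k$-th largest entry of $h(X)$, and choose $j$ with $\tau\le\tau_j\le\alpha\tau$. Then

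$$\mathrm{Top}_k(h)\le k\tau_j+\sum_i(h_i-\tau_j)^+\le\alpha k\tau+2\sum_i(h_i(X)-\tau)^+\le\alpha\,\mathrm{Top}_k(h(X)).$$

We finish with the standard majorization theorem (see [11], [14]): if nonnegative vectors $v,v'$ satisfy $\mathrm{Top}_k(v)\le\mathrm{Top}_k(v')$ for all $k$, then $\nu(v)\le\nu(v')$ for every symmetric norm $\nu$. □

Taking $p=1$ and $p=\infty$ in part (a) guarantees both hop statistics measured in [1].

Offline, the routers in part (b) may be replaced by optimal feasible routings for the costs $\psi_j$. This gives congestion $\lceil\log_\alpha H\rceil+1$, which proves the offline claim in Section I.

### C. Online Algorithm for All $\ell_p$ Norms

For constant $\alpha$, a grid of $O(\log M)$ exponents represents all $\ell_p$ norms. One router for each would give congestion $O(\log^2M)$. We do better by running routers on a coarse grid, and adding finer points only where a convex lower bound on the optimum bends. These points move as requests arrive, so we must also bound how often routers are reassigned.

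*Grid:* Fix $2\le\alpha\le M$, and put $a=(\ln\alpha)/25$ and $a'=\min\{a,1\}$. Let $J$ be the least power of 4 that is at least $(\ln M)/a$, and let $\sigma=\sqrt J$. For $x=0,\dots,J$, put $p_x=(J+1)/(x+1)$. Thus $1/p_x$ is affine in $x$.

*Envelope:* Let $\mathrm{OPT}_t(p)$ be the least $\ell_p$ norm of the hop vector of a feasible routing of the first $t$ requests. Put

$$f_t(x)=a^{-1}\ln\mathrm{OPT}_t(p_x).$$

For vectors with at most $N$ entries and $0\le\theta\le\theta'\le1$,

$$\|v\|_{1/\theta}\le\|v\|_{1/\theta'}\le N^{\theta'-\theta}\|v\|_{1/\theta}. \tag{8}$$

Hence $0\le f_t(x+1)-f_t(x)\le1$. Also, $0\le f_t\le f_{t+1}\le J$.

Let $b_t$ be the largest convex function on $\{0,\dots,J\}$ with $b_t\le f_t$. Its slopes are slopes of chords of $f_t$, so

$$0\le b_t(x+1)-b_t(x)\le1,\qquad 0\le b_t\le b_{t+1}\le J. \tag{9}$$

We write $V_t(x)=\exp(ap_xb_t(x))$ and $V_0(x)=0$.

*Depth:* Multiples of $\sigma$ have depth 0. Any other point $x$ is an odd multiple of $s=\sigma/2^r$ for a unique $r\ge1$, which is its depth. Its neighbors $x\pm s$ lie in the grid and have smaller depth. For such a point, define

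$$D_t(x)=b_t(x-s)+b_t(x+s)-2b_t(x)\ge0 .$$

Finally, for $r\ge0$, set $\delta_r=2^{-r/4}$ and $\eta_r=(a'\delta_r)^2/2$.

**Algorithm 1: Routing request $t$** (here $r$ denotes the depth of $x$)

1. Compute $b_t$.
2. For each $x$ with an open epoch, opened at time $t_0$, test whether $b_t(x)>b_{t_0}(x)+\delta_r$. If so, close the epoch and free its router.
3. For each $x$ without an open epoch, open one if $r=0$ or $D_t(x)\ge4\delta_r$. Its parameters are $\psi(z)=z^{p_x}$, $B=\exp(ap_x\delta_r)V_t(x)$, and $\eta=\eta_r$. Assign it to a free router, creating a new router only if none is free.
4. Obtain a proposal from every open epoch, and use the one with the fewest hops.

### D. Performance Analysis

*1) Time Complexity:* Expression (7) can be minimized by dynamic programming over the current segment, node, and hop count. The algorithms of Theorem 7 therefore use polynomially many operations on real numbers. Algorithm 1 also computes offline optima for the requests seen so far, and we claim no polynomial bound for it. The lower bounds of Section IV allow unlimited computation.

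*2) Competitive Ratio:* We need three lemmas. The first provides a comparison routing for any interval of requests, with costs that telescope over consecutive intervals.

*Lemma 8:* For all $x$ and $0\le t'<t$, requests $t'+1,\dots,t$ have a routing $Y$ with congestion at most 2 and

$$\sum_ih_i(Y)^{p_x}\le V_t(x)-V_{t'}(x).$$

*Proof:* See Appendix B. □

*Lemma 9:* After $t$ requests, Algorithm 1 satisfies $\|h\|_{p_x}\le\exp(24a)\,\mathrm{OPT}_t(p_x)$ for every $x$.

*Proof:* See Appendix C. □

*Lemma 10:* Algorithm 1 has at most $2\sigma+1$ open epochs at any time. For each $r\ge0$, it closes at most $2\sigma J\,2^{-r/2}$ epochs of depth $r$.

*Proof:* See Appendix D. □

*Theorem 11:* For $2\le\alpha\le M$, Algorithm 1 is $(\alpha,O(\log^{3/2}M/\sqrt{\log\alpha}))$-competitive for all $\ell_p$ norms.

*Proof:* Given $p\in[1,\infty]$, choose $x$ with $0\le1/p_x-1/p\le1/(J+1)$. By (8) and Lemma 9,

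$$\|h\|_p\le\|h\|_{p_x}\le\exp(24a)\,\mathrm{OPT}_t(p_x)\le\exp(25a)\,\mathrm{OPT}_t(p)=\alpha\,\mathrm{OPT}_t(p).$$

Now consider an epoch at a point $x$ of depth $r$, and let $t$ be the last request that it serves. Steps 2 and 3 ensure that $V_t(x)\le B$. By Lemmas 8 and 5(b), the epoch raises $\ln\Phi$ of its router by at most $\ln(4/\eta_r)$. This is $O(r+1)$, because $a'\ge(\ln2)/25$.

By Lemma 10 there are $O(\sigma)$ routers, each starting with $\ln\Phi=\ln m$. The closed epochs add a total of

$$O\Big(\sigma J\sum_{r\ge0}(r+1)2^{-r/2}\Big)=O(\sigma J)$$

to these logarithms. The epochs still open add $O(\sigma\log J)$. By Lemma 5, the congestion is $O(\sigma(\log m+J))$. Since $J=O(\log M/\log\alpha)$ and $\sigma=\sqrt J$, the theorem follows. □

## VI. Concluding Remarks

With a known target, small requests, and inputs of polynomial size, the $O(\log m)$ congestion ratio of [1] is compatible with a factor-2 guarantee for any fixed number of $\ell_p$ norms of the hop counts. For all $\ell_p$ norms at once, a constant hop ratio costs $\Theta(\log^{3/2}m)$ in congestion. For all symmetric norms it costs $\Theta(\log^2m)$.

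We have not given a polynomial-time version of Algorithm 1. Nor have we determined the trade-off for hop ratios close to 1, or the exact dependence on $N$ when it is superpolynomial in $m$.

## Appendix

### A. Proof of Lemma 1

Write $Z=Z_{j,s}$, and recall that $A\ge24$ and $T_j\ge A$.

*The $\ell_p$ system.* Let $\theta=j/P\le1$, so that $Z=2A^sT_j(Qn_j)^\theta$. In (a), the far requests alone have norm $\varphi^\theta Z\ge\varphi Z$.

For (b), a far batch $(j',s')$ has $\nu_j$ norm

$$2Q^\theta A^{s'+P^2+1-j'^2+2jj'}=Z\,A^{-(j-j')^2-(s-s')}.$$

The sum of these norms over all $(j',s')\ne(j,s)$ with $s'\le s$ is at most

$$Z\left[\Big(1+\frac2{A-1}\Big)\frac A{A-1}-1\right]=Z\,\frac{3A-1}{(A-1)^2}\le\frac{4Z}A .$$

The near batch has norm $Z/(A^sT_j)\le Z/A$, and the extra request has norm $2\le Z/A$. The triangle inequality gives (b).

*The top-$k$ system.* Here $k=Qn_j$ and $Z=2A^{s+j}k$, so (a) is immediate.

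For (b), the entries of a far batch $(j',s')$ with $j'>j$ sum to $ZA^{-(j'-j)-(s-s')}$. Together, such batches contribute at most $ZA/(A-1)^2\le2Z/A$. Every other entry is at most $2A^{s+j-1}$, so any $k$ of them sum to at most $Z/A$. □

### B. Proof of Lemma 8

By the definition of the envelope, there are grid points $x_1,x_2$, possibly equal, and $\lambda\in(0,1)$ such that

$$x=\lambda x_1+(1-\lambda)x_2,\qquad b_t(x)=\lambda f_t(x_1)+(1-\lambda)f_t(x_2).$$

Write $p=p_x$, $q_1=p_{x_1}$, and $q_2=p_{x_2}$, and put $\omega=\lambda p/q_1$. Since $1/p=\lambda/q_1+(1-\lambda)/q_2$, we have

$$1-\omega=(1-\lambda)p/q_2,\qquad \omega q_1+(1-\omega)q_2=p.$$

For $l=1,2$, let $X_l$ attain $\mathrm{OPT}_t(q_l)$. Split $\sum_ih_i(X_l)^{q_l}$ as $U_l+U_l'$, where $U_l$ covers the first $t'$ requests. Hölder's inequality gives

$$V_t(x)=(U_1+U_1')^\omega(U_2+U_2')^{1-\omega}\ge U_1^\omega U_2^{1-\omega}+(U_1')^\omega(U_2')^{1-\omega}. \tag{10}$$

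The first term on the right is at least $V_{t'}(x)$. This is clear for $t'=0$. Otherwise, the restrictions of $X_1$ and $X_2$ to the first $t'$ requests are feasible, so that term is at least

$$\exp\big(ap\,[\lambda f_{t'}(x_1)+(1-\lambda)f_{t'}(x_2)]\big)\ge\exp(ap\,b_{t'}(x)).$$

For each request after $t'$, let $Y$ use the shorter of its walks in $X_1$ and $X_2$. Then $Y$ has congestion at most 2. By Hölder's inequality again,

$$\sum_{i>t'}h_i(Y)^p\le\sum_{i>t'}h_i(X_1)^{\omega q_1}h_i(X_2)^{(1-\omega)q_2}\le(U_1')^\omega(U_2')^{1-\omega}.$$

Together with (10), this proves the lemma. □

### C. Proof of Lemma 9

Let $g_t(x)=a^{-1}\ln\|(h_1,\dots,h_t)\|_{p_x}$. By Hölder's inequality, $g_t$ is convex in $x$. Define $C_0=2$ and $C_r=C_{r-1}+4\delta_r$, so that

$$C_r<2+\frac4{2^{1/4}-1}<24.$$

Since $b_t\le f_t$, it suffices to prove that

$$g_t(x)\le b_t(x)+C_r\qquad\text{for all $t$ and all $x$ of depth $r$}. \tag{11}$$

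We use induction on $r$. Fix $x$, and write $p=p_x$, $\delta=\delta_r$, and $V_t=V_t(x)$. Put $C'=C_r-2\delta\ge0$.

*Case 1: no epoch at $x$ serves request $t$.* Then $r\ge1$ and $D_t(x)<4\delta$. With $s=\sigma/2^r$, convexity and the induction hypothesis give

$$g_t(x)\le\tfrac12\big(g_t(x-s)+g_t(x+s)\big)\le b_t(x)+2\delta+C_{r-1}=b_t(x)+C'. \tag{12}$$

*Case 2: an epoch at $x$ serves request $t$.* Let $t'$ be the last earlier request not served by an epoch at $x$, or $0$ if there is none. By (12),

$$\sum_{i\le t'}h_i^p\le\exp(apC')\,V_{t'}.$$

Requests $t'+1,\dots,t$ are partitioned among consecutive epochs at $x$, the last of which we truncate at $t$. Each budget is at least $\exp(ap\delta)\ge\exp(a'\delta)$ times the preceding one, and the last is at most $\exp(ap\delta)V_t$. Using $1-\exp(-z)\ge z/2$ on $[0,1]$, we find that these budgets satisfy

$$\eta_r\sum B\le\frac{(a'\delta)^2}2\cdot\frac{2}{a'\delta}\exp(ap\delta)V_t=a'\delta\exp(ap\delta)V_t .$$

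The walk actually used has no more hops than any proposal. We apply Lemmas 5(a) and 8 to each of these epochs and telescope, obtaining

$$\begin{aligned}
\sum_{i\le t}h_i^p&\le\exp(apC')V_{t'}+(V_t-V_{t'})+a'\delta\exp(ap\delta)V_t\\
&\le(1+a'\delta)\exp\big(ap(C'+\delta)\big)V_t\\
&\le\exp\big(ap(C'+2\delta)\big)V_t .
\end{aligned}$$

This is (11). □

### D. Proof of Lemma 10

There are $\sigma+1$ points of depth 0. An epoch at such a point closes only after $b_t(x)$ has risen by more than 1. By (9), at most $(\sigma+1)J\le2\sigma J$ of these epochs are closed.

Now fix $r\ge1$, and put $s=\sigma/2^r$ and $I=J/s$. For $0\le j<I$, let

$$\Delta_t(j)=b_t((j+1)s)-b_t(js).$$

These numbers lie in $[0,s]$ and are nondecreasing in $j$. The points of depth $r$ are the points $js$ with $j$ odd, and for them $D_t(js)=\Delta_t(j)-\Delta_t(j-1)$.

*Open epochs.* While an epoch at $x$ is serving requests, $b_t(x)$ has risen by at most $\delta_r$ since it opened, and $b_t(x\pm s)$ has not fallen. Hence

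$$D_t(x)\ge2\delta_r\qquad\text{for every request $t$ that the epoch serves}. \tag{13}$$

The values $D_t(x)$ at depth $r$ sum to at most $s$. Thus at most $s/(2\delta_r)=\frac\sigma2\,2^{-3r/4}$ epochs of depth $r$ are open at once. The sum of these bounds over $r\ge1$ is less than $\sigma$, which proves the first claim.

*Closed epochs.* We show that raising the envelope where it bends uses up the quantity

$$E_t=\sum_{j=0}^{I-1}\Delta_t(j)^2,\qquad 0\le E_t\le sJ.$$

For a given $t$, put $\xi_j=b_{t+1}(js)-b_t(js)\ge0$ and $S_j=\Delta_t(j)+\Delta_{t+1}(j)$. The numbers $S_j$ lie in $[0,2s]$ and are nondecreasing in $j$. Summation by parts gives

$$E_t-E_{t+1}=\sum_{j=0}^{I-1}(\xi_j-\xi_{j+1})S_j=\xi_0S_0-\xi_IS_{I-1}+\sum_{j=1}^{I-1}\xi_j(S_j-S_{j-1}).$$

Every term of the last sum is nonnegative, and $S_j-S_{j-1}\ge D_t(js)$ for odd $j$. Therefore

$$\sum_{x\text{ of depth }r}\big(b_{t+1}(x)-b_t(x)\big)D_t(x)\le E_t-E_{t+1}+2s\big(b_{t+1}(J)-b_t(J)\big). \tag{14}$$

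By (9), the right side of (14), summed over $t$, is at most $3sJ$.

Consider an epoch at $x$ that opens at time $t_0$ and is closed at time $t_1$. By (13) and the closing rule, the terms for $x$ with $t_0\le t<t_1$ contribute more than $2\delta_r^2$ to the summed left side. Different epochs use different terms, and all terms are nonnegative. The number of closed epochs of depth $r$ is therefore at most

$$\frac{3sJ}{2\delta_r^2}=\frac32\,\sigma J\,2^{-r/2}.\qquad\square$$
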